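# Learning Classifier Lattices under General Blocking Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing-data classifier may use a different rule for each pattern of missing attributes. The number of incomplete examples needed to learn one depends on what is assumed about the process that hides the attributes. Schuurmans and Greiner studied two assumptions, independent and arbitrary blocking, and called for models in between. This paper treats general sets of blocking processes on $n$ boolean attributes.

We show that, under any model satisfying a closure condition, the hardest classifiers to learn are essentially those that ignore the attribute values and look only at *which* values are missing. If $m$ examples suffice to learn these to within $\mathrm{poly}(\epsilon/n)$, then $(m+1)\,v\,\mathrm{poly}(n/\epsilon)$ examples suffice to come within $\epsilon$ of the best pattern-by-pattern choice of rules from any classes of VC dimension $v$. For three families of models we then express the cost through classical quantities: a metric entropy, a Shannon capacity, and a minimum vertex cut. All results concern sample size, not running time.

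## 1 Introduction

The gaps in a medical record are seldom accidental. Tests are ordered because of symptoms, and patients withhold the answers that embarrass them. The best way to classify a record can therefore depend on which entries are missing. With $n$ attributes there are $2^n$ such *patterns*, and a learner will usually be tested on patterns it has never seen.

Schuurmans and Greiner (1997) formalized this task by passing random objects through a *blocking process*. One of their representations, the *classifier lattice*, chooses a separate classifier for each pattern. Suppose each choice is made from a class of VC dimension $v$. Under arbitrary blocking, learning takes on the order of $v2^n$ examples. Under independent blocking, on the order of $v$ artificially completed examples suffice. They left open the cost of learning from incomplete examples under independent blocking. They also pointed out that applications call for assumptions between their two models.

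This paper asks which assumptions about blocking make learning feasible. Call a classifier *blind* if it looks at the pattern and at nothing else. Our main result is that every classifier lattice is, up to polynomial factors and a polynomial change of accuracy, no harder to learn than the blind classifiers. This holds for every *neutral* blocking model, a family that includes every model in which blocking depends on the attributes alone. The underlying upper bound holds for all models.

The result is not a consequence of uniform convergence. The best rule for a pattern depends on the conditional distribution of objects given that pattern. The learner may have no sample from this distribution, and the rules available for different patterns may be unrelated. We show that about $n$ blind classifiers can jointly encode a random draw from this conditional distribution, for nearly all patterns at once.

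**Overview:** Section 2 defines the classifiers. Section 3 defines the *blocking dimension* of a model and states the main theorem, which Section 4 proves. Section 5 evaluates the dimension for particular models. Section 6 returns to independent blocking and shows that no complexity measure of the class alone gives the sample complexity up to constants. Section 7 concludes.

**Related Work:** For pattern-by-pattern regression, Ayme et al. (2022) prove risk bounds governed by how spread out the distribution of patterns is. Such bounds are exponential when attributes go missing independently at constant rates. Classification with missing values has also been analyzed under Gaussian assumptions (Reyero Lobo et al., 2024) and under smoothness and structural assumptions (Sell, Berrett and Cannings, 2024). We assume nothing about the domain distribution. Verchand et al. (2026) study estimation in one intermediate model, and Kou, Wang and Meka (2026) study incomplete training data with complete test data. We know of no earlier characterization that ranges over blocking models.

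The main proof combines two known tools. The first is sampling from a linear sketch by random rescaling (Jowhari, Sağlam and Tardos, 2011), using exponential weights as in Jayaram and Woodruff (2018) and Li and El Gamal (2018). The second is recovering a vector from corrupted signs of Gaussian measurements (Plan and Vershynin, 2013). Decoding a many-valued answer from binary classifiers goes back at least to Dietterich and Bakiri (1995). Other borrowed arguments are credited where they occur.

## 2 Classifier lattices

A *labeled object* is a pair $z=(x,c)$ with $x\in\{0,1\}^n$ and $c\in\{\pm1\}$. Let $Z$ be the set of all $N=2^{n+1}$ labeled objects. A *pattern* is the set $s\subseteq\{1,\dots,n\}$ of visible attributes. A *missing-data classifier* (MDC) maps each description $(s,x_s)$ to a class.

A *lattice class* $\mathcal D$ is given by a nonempty class $\mathcal D_s$ of functions $\{0,1\}^s\to\{\pm1\}$ for every pattern $s$. It consists of all MDCs obtained by choosing one member of each $\mathcal D_s$. Its *local dimension* is
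$$v=\max\{1,\ \max_s \mathrm{VCdim}(\mathcal D_s)\}.$$
Examples are a separate conjunction, halfspace or small decision tree for each pattern.

The *blind class* $\mathcal D_0$ is the lattice class in which each $\mathcal D_s$ consists of the two constants. We identify its members with functions $f$ from patterns to $\{\pm1\}$. Thus $\mathcal D\supseteq\mathcal D_0$ means that both constants are available on every pattern.

Throughout, $\log$ is to base 2, and $C$ denotes absolute constants that may change between occurrences.

## 3 Blocking models

### 3.1 Formal model

A *blocking process* $\beta$ assigns to each labeled object $z$ a distribution $\beta(\cdot\mid z)$ on patterns. An *incomplete example* $(s,x_s,c)$ is generated by drawing $z$ from a *domain distribution* $P$ and then drawing $s$ from $\beta(\cdot\mid z)$. The *accuracy* of an MDC is its probability of classifying such an example correctly. The *regret* of $d\in\mathcal D$ is the best accuracy in $\mathcal D$ minus the accuracy of $d$.

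A *blocking model* $\mathcal B$ is any nonempty set of blocking processes. The learner knows $\mathcal B$, but neither $\beta$ nor $P$. Arbitrary blocking, $\beta_A$, is the set of all processes. Independent blocking, $\beta_I$, consists of the processes that hide the attributes independently, each at some rate that does not depend on $z$.

**Definition 1 (Sample complexity)** *$m_{\mathcal B}(\mathcal D,\epsilon)$ is the least $m$ for which some randomized learner, given $m$ independent incomplete examples, outputs a member of $\mathcal D$ with regret at most $\epsilon$ with probability at least $2/3$, for every $P$ and every $\beta\in\mathcal B$.*

A sequence of models, one for each $n$, is *feasible* if a single polynomial in $n$, $v$ and $1/\epsilon$ bounds the sample complexity of all lattice classes.

### 3.2 The blocking dimension

For a weighting $a:Z\to\mathbb R$, define a function on patterns by
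$$\beta a(s)=\sum_z a(z)\,\beta(s\mid z).$$
Suppose $\|a\|_1=1$. Draw $z$ from $|a|$, and try to predict $\operatorname{sign}a(z)$ from the pattern alone. A blind classifier $f$ succeeds with probability $(1+\langle f,\beta a\rangle)/2$, and the best one succeeds with probability $(1+\|\beta a\|_1)/2$. We count the blind classifiers needed to do nearly as well in all such problems.

**Definition 2 (Blocking dimension)** *A set $\mathcal F\subseteq\mathcal D_0$ is a $\gamma$-cover for $\mathcal B$ if for every $\beta\in\mathcal B$ and every $a$, some $f\in\mathcal F$ satisfies*
$$\langle f,\beta a\rangle\ \ge\ \|\beta a\|_1-\gamma\|a\|_1. \tag{1}$$
*$\mathrm{Bdim}(\mathcal B,\gamma)$ is the least value of $\log|\mathcal F|$ over $\gamma$-covers.*

For $\gamma<1$ we have $1\le\mathrm{Bdim}(\mathcal B,\gamma)\le2^n$. The definition does not mention any class of rules that read attribute values, yet it controls all of them.

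**Theorem 1** *Let $\mathcal B$ be any blocking model, $\mathcal D$ any lattice class of local dimension $v$, and $0<\epsilon\le1/2$. With $\ell=\ln(2/\epsilon)$,*
$$m_{\mathcal B}(\mathcal D,\epsilon)\ \le\ \frac{C\,n\,v\,\ell^2}{\epsilon^6}\ \mathrm{Bdim}\!\left(\mathcal B,\ \frac{\epsilon^3}{C\,n\,\ell^3}\right).$$

For a converse, the prediction problems behind Definition 2 must arise as classification problems within the model.

**Definition 3 (Neutrality)** *$\mathcal B$ is neutral if, for every $\beta\in\mathcal B$ and every $a$ with $\|a\|_1=1$, there are a process in $\mathcal B$ and a domain distribution under which*
$$\Pr[s,\ c=+1]-\Pr[s,\ c=-1]=\beta a(s)\quad\text{for all }s.$$

Two large families of models are neutral.

- *Models in which no process depends on the class.* Keep $\beta$, draw $z=(x,c)$ from $|a|$, and relabel $x$ with $\operatorname{sign}a(z)$.
- *Convex models.* For a convex set $K$ of pattern distributions, let $\mathcal B_K$ contain all processes with $\beta(\cdot\mid z)\in K$ for every $z$. Here $\beta a=p\mu^+-(1-p)\mu^-$ for some $\mu^\pm\in K$ and $p\in[0,1]$. Use a single object, make it positive with probability $p$, and block it by $\mu^+$ or $\mu^-$ according to its class.

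**Proposition 2** *If $\mathcal B$ is neutral and $0<\epsilon\le1/2$, then*
$$\mathrm{Bdim}(\mathcal B,3\epsilon)\ \le\ 3n\,\bigl(m_{\mathcal B}(\mathcal D_0,\epsilon)+1\bigr)+\log(1/\epsilon).$$

*Proof.* We list the outputs of a learner, in the manner of Benedek and Itai (1991). The functions $\beta a$ with $\beta\in\mathcal B$ and $\|a\|_1=1$ lie in the $\ell_1$ unit ball of dimension $2^n$. By volume, this set contains an $(\epsilon/2)$-net of itself of size at most $(5/\epsilon)^{2^n}$.

Take a learner for $\mathcal D_0$ that uses $m$ examples. Once its random seed is fixed, it has at most $(2\cdot3^n)^m\le2^{3nm}$ possible outputs. Fix a net point $g$. By neutrality, with probability at least $2/3$ over the seed, one of these outputs satisfies $\langle f,g\rangle\ge\|g\|_1-2\epsilon$.

By a union bound, some collection of $2^n\lceil\ln(5/\epsilon)\rceil$ seeds serves every net point. The outputs under these seeds form a $3\epsilon$-cover. The claim follows because $\lceil\ln(5/\epsilon)\rceil\le4/\epsilon$. ∎

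Together, Theorem 1 and Proposition 2 give the characterization.

**Corollary 3** *For a neutral model, any lattice class and $0<\epsilon\le1/2$,*
$$m_{\mathcal B}(\mathcal D,\epsilon)\ \le\ v\cdot\mathrm{poly}(n/\epsilon)\cdot\Bigl(m_{\mathcal B}\bigl(\mathcal D_0,\ \epsilon^3/(Cn\ell^3)\bigr)+1\Bigr).$$
*For a sequence of neutral models, the following are equivalent:*

1. *the sequence is feasible;*
2. *the blind class can be learned from $\mathrm{poly}(n,1/\epsilon)$ examples;*
3. *$\mathrm{Bdim}(\mathcal B,\gamma)\le\mathrm{poly}(n,1/\gamma)$.*

## 4 Learning under any blocking model

We now prove Theorem 1. For $0<\delta\le1/2$, set
$$\kappa=1+3\ln\frac2\delta,\qquad \eta=\frac{\delta}{\sqrt\kappa},\qquad \Lambda=1+\ln\frac N\delta,\qquad \gamma=\frac{\delta\eta^2}{32\kappa\Lambda},\qquad r=\left\lceil\frac{C\Lambda}{\eta^2}\right\rceil .$$

**Isolating one object:** Dividing a distribution by independent exponential variables makes one coordinate stand out, and that coordinate is an exact sample.

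**Lemma 4** *Let $\pi$ be a distribution on $Z$, and let the $\xi_z$ be independent exponential variables of mean 1. Put $u(z)=\pi(z)/\xi_z$ and $z^*=\arg\max_z u(z)$. Then $z^*$ has distribution $\pi$. With probability at least $1-3\delta$,*
$$\|u\|_2\ge1/\kappa\qquad\text{and}\qquad u(z^*)-u(z)\ge\eta\|u\|_2\quad\text{for all }z\ne z^*.$$

*Proof.* The times $T_z=1/u(z)$ are independent exponentials with rates $\pi(z)$, taken to be infinite when $\pi(z)=0$. Their minimum $\tau$ is exponential with rate 1, and is attained at $z^*\sim\pi$. Given $\tau$ and $z^*$, the excesses $T_z-\tau$ for $z\ne z^*$ are independent exponentials with rates $\pi(z)$. We exclude three events of probability at most $\delta$ each.

First, $\Pr[\tau>\kappa]\le\delta$. Otherwise $\|u\|_2\ge1/\tau\ge1/\kappa$.

Second, the smallest excess has rate at most 1. So it falls below $\tau\delta/(1-\delta)$ with probability at most $1-\mathbb E\,e^{-\tau\delta/(1-\delta)}=\delta$. Otherwise $u(z)\le(1-\delta)u(z^*)$ for all $z\ne z^*$.

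Third, for $z\ne z^*$ let $Y_z=(\tau/T_z)^2\in[0,1]$. Its conditional mean is at most
$$\pi(z)\int_0^\infty\frac{\tau^2}{(\tau+y)^2}\,dy=\pi(z)\tau.$$
Since $(3/2)^y\le1+y/2$ on $[0,1]$, we get $\mathbb E\,(3/2)^{\sum Y_z}\le\mathbb E\,e^{\tau/2}=2$. By Markov's inequality, $\sum Y_z>3\ln(2/\delta)$ has probability at most $\delta$. Otherwise $\|u\|_2^2\le\kappa\,u(z^*)^2$.

Outside the three events, $u(z^*)-u(z)\ge\delta\,u(z^*)\ge\eta\|u\|_2$. ∎

**Decoding objects from blind classifiers:** Let $G_1,\dots,G_r$ be independent standard Gaussian vectors in $\mathbb R^Z$. Any blind classifiers $f_1,\dots,f_r$ then assign a labeled object to each pattern:
$$\hat z(s)=\arg\max_{z\in Z}\ \sum_{i=1}^r G_i(z)\,f_i(s). \tag{2}$$
Ties are broken in a fixed order. This decoding rule does not involve $P$ or $\beta$.

**Lemma 5** *Let $\mathcal F$ be a $\gamma$-cover for $\mathcal B$. Fix $P$ and $\beta\in\mathcal B$, and let $\mu$ be the resulting distribution of patterns. There are random $f_1,\dots,f_r\in\mathcal F$ and random objects $z^*(s)$, jointly distributed with $G_1,\dots,G_r$, such that $z^*(s)\sim P(\cdot\mid s)$ for each $s$ with $\mu(s)>0$, and*
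$$\sum_s\mu(s)\,\Pr[\hat z(s)\ne z^*(s)]\ \le\ 6\delta .$$

*Proof.* We ignore patterns with $\mu(s)=0$. Draw one family $\xi=(\xi_z)$ of exponential variables, independent of the $G_i$ and shared by all patterns. Put
$$u_s(z)=P(z\mid s)/\xi_z,\qquad z^*(s)=\arg\max_z u_s(z).$$
By Lemma 4, $z^*(s)\sim P(\cdot\mid s)$.

For $G\in\mathbb R^Z$, consider the weighting $a_G(z)=G(z)P(z)/\xi_z$. Bayes' rule gives
$$\beta a_G(s)=\mu(s)\,\langle G,u_s\rangle .$$
Let $f_G$ be the first member of $\mathcal F$ that satisfies (1) for $a_G$, and take $f_i=f_{G_i}$.

Condition on $\xi$, let $G$ be standard Gaussian, and define
$$\psi_s=\sqrt{\pi/2}\ \mathbb E_G\bigl[G\,f_G(s)\bigr]\in\mathbb R^Z .$$
For every vector $w$ we have $\langle\psi_s,w\rangle\le\sqrt{\pi/2}\ \mathbb E|\langle G,w\rangle|=\|w\|_2$, so $\|\psi_s\|_2\le1$. Hence $\rho_s=\|u_s\|_2-\langle\psi_s,u_s\rangle$ is nonnegative, and
$$\Bigl\|\psi_s-\frac{u_s}{\|u_s\|_2}\Bigr\|_2^2\ \le\ \frac{2\rho_s}{\|u_s\|_2}. \tag{3}$$
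Averaging (1) over $G$ and multiplying by $\sqrt{\pi/2}$ gives
$$\sum_s\mu(s)\,\rho_s\ \le\ \gamma\sum_z P(z)/\xi_z. \tag{4}$$

Now let $\xi$ be random, and draw $s\sim\mu$ independently of everything else. The event $A$ that every $\xi_z$ is at least $\delta/N$ has probability at least $1-\delta$. Moreover,
$$\mathbb E[1_A/\xi_z]\le\int_{\delta/N}^\infty \frac{e^{-y}}{y}\,dy\le\Lambda.$$
So (4) gives $\mathbb E[1_A\,\rho_s]\le\gamma\Lambda$. By Markov's inequality, $\rho_s\le\eta^2/(32\kappa)$ with probability at least $1-2\delta$.

With probability at least $1-5\delta$, the conclusions of Lemma 4 hold for $u_s$ as well. The distance in (3) is then at most $\eta/4$, and therefore
$$\psi_s(z^*(s))-\psi_s(z)\ \ge\ \eta/2\qquad\text{for all }z\ne z^*(s).$$

Condition on such a pair $(\xi,s)$ and fix $z\ne z^*(s)$. The variables
$$X_i=\bigl(G_i(z^*(s))-G_i(z)\bigr)f_{G_i}(s)$$
are independent and identically distributed, with mean at least $\eta/\sqrt{2\pi}$. Each $|X_i|$ is the absolute value of a centered normal variable of variance 2, so $X_i$ is subgaussian with an absolute constant. Hoeffding's inequality for subgaussian variables (Vershynin, 2018, Section 2.6) gives
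$$\Pr\Bigl[\sum_iX_i\le0\Bigr]\le2e^{-r\eta^2/C}\le\delta/N .$$
A union bound over $z$ shows that (2) returns $z^*(s)$ except with probability $\delta$. ∎

**The learning strategy:** The learner cannot compute the $f_i$ of Lemma 5. It can, however, search for blind classifiers that work equally well. Let $\mathcal F$ be a smallest $\gamma$-cover, and let $t$ be a positive integer.

*Bias:* Draw $t$ independent groups of $r$ Gaussian vectors. Each array $F\in\mathcal F^{t\times r}$ defines an MDC $d_F\in\mathcal D$ as follows. Given a pattern $s$, decode $t$ labeled objects by applying (2) to each row of $F$ with its own group of vectors. Then use a member of $\mathcal D_s$ that makes the fewest errors on these objects.

*Learning rule:* Output a candidate $d_F$ that makes the fewest errors on the $m$ incomplete training examples.

*Proof of Theorem 1.* Apply Lemma 5 independently to the $t$ groups, obtaining a random array $F$. For each $s$, the objects $z_1^*(s),\dots,z_t^*(s)$ are independent draws from $P(\cdot\mid s)$.

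For a class of VC dimension at most $v$, the expected largest difference between true accuracy and accuracy on $t$ independent draws is at most $C\sqrt{v/t}$ (Vershynin, 2018, Theorem 8.3.23). If a fraction $\alpha$ of the objects is decoded wrongly, each empirical accuracy changes by at most $\alpha$. Because $\mathcal D$ is a lattice class, the regret of $d_F$ is the $\mu$-average of its regrets on the individual patterns. Hence
$$\mathbb E\,[\mathrm{regret}(d_F)]\ \le\ 2C\sqrt{v/t}+12\delta .$$
The best candidate does at least as well.

The candidates are independent of the training examples, and there are at most $|\mathcal F|^{tr}$ of them. By Hoeffding's inequality, choosing among them by training error adds at most $C\sqrt{tr\log|\mathcal F|/m}$ to the expected regret. Take
$$\delta=\epsilon/108,\qquad t=\lceil Cv/\epsilon^2\rceil,\qquad m=\lceil C\,tr\log|\mathcal F|/\epsilon^2\rceil .$$
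The expected regret is then at most $\epsilon/3$, so the regret is at most $\epsilon$ with probability at least $2/3$.

Finally, $\kappa=O(\ell)$ and $\Lambda=O(n\ell)$. Thus $r=O(n\ell^2/\epsilon^2)$ and $\gamma\ge\epsilon^3/(Cn\ell^3)$, as required. ∎

## 5 Efficient learning

It remains to find the blocking dimension of models of interest. We use the following observation twice:
$$\|g-g'\|_1\le\alpha\quad\Longrightarrow\quad\langle\operatorname{sign}g',g\rangle\ge\|g\|_1-2\alpha . \tag{5}$$

**The two extremes:** Suppose the pattern is independent of $z$, with any unknown distribution $\mu$. This is "missing completely at random" (Rubin, 1976), and it includes $\beta_I$. Then $\beta a$ is a multiple of $\mu$, so the two constant functions form a cover and $\mathrm{Bdim}=1$. The model is feasible by Theorem 1.

Suppose instead that $x_1$ is always visible and the distribution of the pattern depends only on $x_1$, in an unknown way. This neutral model is "missing at random" in Rubin's sense. Every sign function $f_0$ on the $2^{n-1}$ patterns containing attribute 1 occurs as $\beta a=f_0/2^{n-1}$ with $\|a\|_1=1$. By Hoeffding's inequality, a fixed $f$ has correlation at least $1/2$ with at most a fraction $\exp(-2^{n-4})$ of these functions. So $\mathrm{Bdim}(\mathcal B,1/2)\ge2^{n-4}$, within a constant factor of the maximum.

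**Convex models:** Let $H(K,\gamma)$ be the logarithm of the size of a smallest $\gamma$-net of $K$ in $\ell_1$ distance.

**Theorem 6** *For every nonempty convex set $K$ of pattern distributions and $0<\gamma<1$,*
$$\mathrm{Bdim}(\mathcal B_K,4\gamma)\le2H(K,\gamma)+\log\lceil1/\gamma\rceil,\qquad H(K,4\gamma)\le\frac{2n}{\gamma^2}\bigl(\mathrm{Bdim}(\mathcal B_K,\gamma)+2\bigr).$$
*A sequence of convex models is feasible if $H(K,\gamma)\le\mathrm{poly}(n,1/\gamma)$. Otherwise, no sequence of lattice classes $\mathcal D\supseteq\mathcal D_0$ can be learned from $\mathrm{poly}(n,1/\epsilon)$ examples.*

*Proof.* For $\|a\|_1=1$, write $\beta a=p\mu^+-(1-p)\mu^-$. Round $\mu^\pm$ to a $\gamma$-net, and round $p$ to within $\gamma/2$ using $\lceil1/\gamma\rceil$ values. This moves $\beta a$ by at most $2\gamma$, and (5) gives the first inequality.

For the second, let $\mathcal F$ be a $\gamma$-cover. We encode $\mu\in K$ by multiplicative updates, as in Hardt and Rothblum (2010). Start with $\lambda$ uniform on patterns. While some $f\in\mathcal F\cup-\mathcal F$ has $\langle f,\mu-\lambda\rangle>\gamma$, multiply $\lambda$ by $e^{\gamma f}$ and normalize.

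The relative entropy $\mathrm{KL}(\mu\|\lambda)$ starts at no more than $n\ln2$. By Hoeffding's lemma it falls by at least $\gamma^2/2$ in each step. So at most $(2|\mathcal F|+1)^{2n/\gamma^2}$ update sequences occur.

If $\mu$ and $\mu'$ produce the same sequence, then $\langle f,\mu-\mu'\rangle\le2\gamma$ for all $f\in\mathcal F$. But $\mu-\mu'=\beta a$ for some $\beta\in\mathcal B_K$ and some $a$ with $\|a\|_1=2$. So (1) gives $\|\mu-\mu'\|_1\le4\gamma$, and one representative per sequence forms a $4\gamma$-net.

The feasibility claim follows from Theorem 1. For the last claim, recall that neutrality of $\mathcal B_K$ was witnessed by a single object. On that object every MDC acts as a blind classifier. Hence the proof of Proposition 2 applies to a learner for any $\mathcal D\supseteq\mathcal D_0$. ∎

**Blocking as a communication channel:** Given a list $z_1,\dots,z_k$, choose an index uniformly and block that object. The best probability of identifying the index from the pattern is
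$$\mathrm{id}_\beta(z_1,\dots,z_k)=\frac1k\sum_s\max_j\beta(s\mid z_j).$$
Let $M(\mathcal B,\gamma)$ be the largest $k$ for which some $\beta\in\mathcal B$ and some list, with repetitions allowed, reach probability $\gamma$. Let $H(\mathcal B,\gamma)$ be the logarithm of the size of a smallest $\gamma$-net $\mathcal B'\subseteq\mathcal B$, in the distance $\max_z\|\beta(\cdot\mid z)-\beta'(\cdot\mid z)\|_1$.

**Proposition 7** *(a) For every model and $0<\gamma<1$,*
$$\mathrm{Bdim}(\mathcal B,6\gamma)\le(n+2)\bigl(M(\mathcal B,\gamma^2)+1\bigr)+H(\mathcal B,\gamma).$$
*(b) Suppose some $\beta\in\mathcal B$ that ignores the class has a list of $k$ objects with $\mathrm{id}_\beta\ge0.99$. Then $m_{\mathcal B}(\mathcal D,1/10)\ge k/11$ for every lattice class $\mathcal D\supseteq\mathcal D_0$.*

*Proof.* (a) This is a one-shot form of channel resolvability (Han and Verdú, 1993). Let $\|a\|_1=1$, let $\beta'$ be the net point nearest to $\beta$, and put $k=M(\mathcal B,\gamma^2)+1$. Draw $z_1,\dots,z_k$ independently from $|a|$, and set
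$$g'=\frac1k\sum_j\operatorname{sign}(a(z_j))\,\beta'(\cdot\mid z_j).$$
Then $\mathbb E g'=\beta'a$. Using symmetrization, the bound $\sum_j b_j^2\le(\max_jb_j)\sum_jb_j$ for nonnegative $b_j$, and Cauchy–Schwarz over $s$,
$$\mathbb E\|g'-\beta'a\|_1\le\frac2k\,\mathbb E\sum_s\Bigl(\sum_j\beta'(s\mid z_j)^2\Bigr)^{1/2}\le2\,\mathbb E\sqrt{\mathrm{id}_{\beta'}(z_1,\dots,z_k)}\le2\gamma .$$
So some $g'$ is within $3\gamma$ of $\beta a$. There are at most $|\mathcal B'|\,2^{(n+2)k}$ functions $g'$, and (5) applies.

(b) Delete repeated attribute vectors from the list. This leaves $k'\ge0.99k$ objects and does not decrease $\mathrm{id}_\beta$. Give these objects independent random classes, and let $P$ be uniform on them. Some blind classifier has accuracy at least $0.99$, so a successful learner has expected accuracy at least $\frac23\cdot0.89>0.59$. With at most $k'/10$ examples, nine tenths of the classes are unseen, and the expected accuracy is at most $0.55$. ∎

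The first application weakens independent blocking by letting the rates depend on the object. For $0<p_0<p_1<1$, let $\mathcal B[p_0,p_1]$ contain the processes that, given $z$, hide the attributes independently at rates in $[p_0,p_1]$. The rates may depend on $z$ in any way.

One member is the *self-masking* process $\beta^*$, which hides attribute $i$ with probability $p_{x_i}$. Let $W$ be the binary channel that maps an input $b$ to a $\mathrm{Bernoulli}(p_b)$ output, and let $\mathrm{Cap}$ be its Shannon capacity in bits.

**Theorem 8** *Let $\beta^*\in\mathcal B\subseteq\mathcal B[p_0,p_1]$.*

*(a) For fixed $p_0,p_1$, fixed $\epsilon\le1/10$ and large $n$, every lattice class $\mathcal D\supseteq\mathcal D_0$ satisfies*
$$2^{\,n\,\mathrm{Cap}-O(\sqrt n)}\ \le\ m_{\mathcal B}(\mathcal D,\epsilon)\ \le\ v\,2^{\,n\,\mathrm{Cap}+O(\sqrt{n\log n})}.$$

*(b) If $p_0=\frac12-\theta_n$ and $p_1=\frac12+\theta_n$ with $0<\theta_n\le\frac14$, the models are feasible if and only if $\theta_n=O(\sqrt{(\log n)/n})$.*

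*Proof.* Every product distribution with rates in $[p_0,p_1]$ is a mixture of the distributions $\beta^*(\cdot\mid z)$. So every $\beta a$ equals $\beta^*a'$ for some $a'$ with $\|a'\|_1\le\|a\|_1$. A cover for $\{\beta^*\}$ is therefore a cover for $\mathcal B$.

Let $Q$ be the capacity-achieving output distribution of $W$. Each row of $W$ has relative entropy at most $\mathrm{Cap}$ bits from $Q$. Put $w=\max_{b,o}|\log(W(o\mid b)/Q(o))|$. Given $z$, the quantity
$$i(z;s)=\log\frac{\beta^*(s\mid z)}{Q^n(s)}$$
is a sum of $n$ independent terms in $[-w,w]$, with mean at most $n\,\mathrm{Cap}$.

For the upper bound we use the standard strong-converse argument. Put $\Gamma=n\,\mathrm{Cap}+w\sqrt{2n\ln(2/\gamma)}$. By Hoeffding's inequality, $i(z;s)>\Gamma$ has probability at most $\gamma/2$. Splitting the sum in $\mathrm{id}_{\beta^*}$ on this event gives $\mathrm{id}_{\beta^*}\le\gamma/2+2^\Gamma/k$. Hence
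$$M(\{\beta^*\},\gamma)\ \le\ (2/\gamma)\,2^{\,n\,\mathrm{Cap}+w\sqrt{2n\ln(2/\gamma)}}. \tag{6}$$
Proposition 7(a) and Theorem 1 now give the upper bound in (a).

For the lower bound, draw the attributes independently from the capacity-achieving input distribution. Shannon's (1957) random coding bound gives, for any $k$ and $h>0$, a list of $k$ objects with
$$1-\mathrm{id}_{\beta^*}\le\Pr[i(z;s)\le\log k+h]+2^{-h}.$$
Here $i(z;s)$ is a sum of $n$ independent terms in $[-w,w]$ with mean exactly $n\,\mathrm{Cap}$. Take $h=8$ and
$$k=\lfloor2^{\,n\,\mathrm{Cap}-4w\sqrt n-8}\rfloor. \tag{7}$$
If $k\ge1$, the error is at most $e^{-8}+2^{-8}<0.01$, and Proposition 7(b) applies.

In (b), $\mathrm{Cap}=\Theta(\theta_n^2)$ and $w=O(\theta_n)$. So (6) is at most $2^{O(n\theta_n^2)}\,\mathrm{poly}(1/\gamma)$. On the other hand, (7) is not polynomially bounded if $n\theta_n^2/\log n$ is unbounded. ∎

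For rates between $0.4$ and $0.6$, the pattern always has more than $0.97n$ bits of entropy, yet the sample complexity grows only as about $2^{0.029n}$. What matters here is the information the pattern can carry about the object. Theorem 8 also shows that knowing the self-masking process exactly does not improve the exponent.

**Graphical models of blocking:** Assumptions about missing data are often drawn as directed acyclic graphs (Mohan, Pearl and Tian, 2013). We consider graphs in which the attributes and the class have no incoming edges and have an arbitrary joint distribution. The remaining nodes are binary. They are the $n$ indicators of visibility and any number of hidden nodes.

Each of these nodes is generated from its parents by an unknown probability table. The model contains every process that can be obtained in this way. Let $L$ be the total number of table entries, and let $\nu$ be the least number of nodes that meet every directed path from an attribute to an indicator.

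**Theorem 9** *For such a model, every lattice class $\mathcal D\supseteq\mathcal D_0$ and every $\epsilon\le1/10$,*
$$2^\nu/11\ \le\ m_{\mathcal B}(\mathcal D,\epsilon)\ \le\ v\,\bigl(2^\nu+L\log 2L\bigr)\,\mathrm{poly}(n/\epsilon).$$

*Proof.* By Menger's theorem there are $\nu$ vertex-disjoint paths from attributes to indicators. Let each non-initial node on a path copy its predecessor, and make all other generated nodes constant. The pattern then identifies $2^\nu$ objects with certainty, and Proposition 7(b) gives the lower bound.

For the upper bound, add the class node to a minimum cut, obtaining a set $U$ of at most $\nu+1$ nodes. Generate each node from its parents and an independent random seed. By induction in topological order, any node outside $U$ that the attributes cannot reach while avoiding $U$ is a function of the seeds and the values on $U$. So, given the seeds, at most $2^{\nu+1}$ patterns are possible.

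The seeds are independent of the object. Hence $\mathrm{id}_\beta\le2^{\nu+1}/k$ for any list of $k$ objects, and $M(\mathcal B,\gamma)\le2^{\nu+1}/\gamma$. Rounding each table entry to within $\gamma/(2L)$ shows that $H(\mathcal B,\gamma)=O(L\log(2L/\gamma))$. Apply Proposition 7(a) and Theorem 1. ∎

Figure 1 collects these results.

| Blocking model | Sample complexity |
|---|---|
| Pattern independent of the labeled object, including $\beta_I$ | polynomial |
| Graph with polynomial-size tables and minimum cut $\nu$ | $2^\nu$ |
| Object-dependent rates in a fixed interval | $2^{\,n\,\mathrm{Cap}+o(n)}$ |
| Missing at random, or $\beta_A$ | $2^n$ |

Figure 1: Worst case over lattice classes at a fixed small $\epsilon$, up to factors polynomial in $n$ and $v$

## 6 Independent blocking

Under $\beta_I$ and at fixed accuracy, Theorem 1 shows that $O(nv)$ incomplete examples suffice for lattice classes. Open Question 1 of Schuurmans and Greiner asks for more: a complexity measure of the class that gives the sample complexity up to constants at each fixed accuracy, as the VC dimension does under $\beta_A$. No such measure exists. The example below, built on the "tribes" of Ben-Or and Linial (1985), also shows that the factor $n$ in Theorem 1 is needed up to a logarithm.

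**Theorem 10** *For every $0<\epsilon\le1/2$ there are $\epsilon'>0$ and, for infinitely many $n$, lattice classes of local dimension 1 with*
$$m_{\beta_I}(\mathcal D,\epsilon)\le(\log n)^{O(1)}\qquad\text{and}\qquad m_{\beta_I}(\mathcal D,\epsilon')=\Omega(n/\log n).$$
*The implied constants may depend on $\epsilon$. Hence no function of $\mathcal D$ alone is $\Theta(m_{\beta_I}(\mathcal D,\epsilon))$ for all sufficiently small fixed $\epsilon$.*

*Proof.* Let $q=\lceil6/\epsilon\rceil$, $R=4q^4$ and $B=20(k+1)^R$. Use $2^k$ groups of $k$ attributes and $q$ spare attributes, so that $n=k2^k+q$. Call a pattern $s$ *active* if:

- $q$ divides $|s|$;
- exactly one group, $j(s)$, is fully visible; and
- at most $B$ groups have $R$ or fewer hidden attributes.

Let $\chi_j\in\{\pm1\}$ be the parity of group $j$. Set $\mathcal D_s=\{\chi_{j(s)},-\chi_{j(s)}\}$ for active $s$, and $\mathcal D_s=\{+1\}$ otherwise.

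*Upper bound.* For each $j$, the learner sums $c\,\chi_j(x)$ over the examples in which group $j$ is fully visible. It uses the sign of this sum on all active patterns with $j(s)=j$. Let $\theta_j$ be the mean contribution of one example to the sum. A wrong sign costs at most $|\theta_j|$ and has probability at most $e^{-m\theta_j^2/2}$. So each group contributes at most $1/\sqrt m$ to the expected regret.

Let $p_i$ be the blocking rates and $V=\sum_ip_i(1-p_i)$. Suppose first that $V\ge q^3$. For each $q$th root of unity $\omega\ne1$, independence gives $|\mathbb E\,\omega^{|s|}|\le e^{-8V/q^2}\le1/q$. So $q$ divides $|s|$ with probability at most $2/q$, which bounds the regret.

Suppose instead that $V<q^3$. The expected Hamming distance from $s$ to a most likely pattern is at most $2V$. So this distance is at most $2q^4$ with probability at least $1-1/q$. Any two patterns within that distance differ in at most $R$ places. By the third condition, the active ones among them use at most $B$ values of $j(s)$. The expected regret is thus at most $1/q+B/\sqrt m$.

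In both cases $m=q^2B^2$ gives expected regret at most $2/q\le\epsilon/3$, and Markov's inequality completes the upper bound.

*Lower bound.* Set all rates to $1/2$. Exactly one group is fully visible with probability at least $1/e$. The expected number of groups with at most $R$ hidden attributes is at most $(k+1)^R$, so the third condition fails with probability at most $1/20$. Whatever happens in the groups, the spare attributes satisfy the first condition with probability at least $2^{-q}$. The active patterns therefore have probability $\alpha\ge2^{-q}/4$.

Let $c=+1$ always. Choose independent random signs $b_j$, and draw each group independently and uniformly subject to $\chi_j=b_j$. The training examples are independent of $b_j$ unless one of them shows all of group $j$. With $m\le2^k/8$ this has probability at most $1/8$, so the expected regret is at least $7\alpha/16$.

The regret never exceeds $\alpha$. A learner that succeeded at $\epsilon'=2^{-q}/40\le\alpha/10$ would have expected regret at most $\frac23\cdot\frac{\alpha}{10}+\frac\alpha3<\frac{7\alpha}{16}$. So more than $2^k/8=\Omega(n/\log n)$ examples are needed. ∎

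## 7 Conclusion

**Research directions:** The learner of Section 4 performs an exhaustive search, and it remains to find the models and classes that admit fast algorithms. We have not optimized the powers of $\epsilon$, and we do not know how much accuracy must be lost in passing from blind classifiers to general ones. The proof also uses the finiteness of the object space, so real-valued attributes need separate treatment. Finally, our models place no restriction on the domain distribution. Assumptions that tie it to the blocking process, such as hiding only irrelevant attributes, fall outside them.

**Contributions:** We assigned to every blocking model on boolean attributes a dimension that bounds the sample complexity of all classifier lattices. For neutral models, the blind classifiers attain this bound up to polynomial factors and a polynomial change of accuracy. They therefore decide whether learning is feasible. Evaluating the dimension gave an entropy criterion for convex models, an exact exponent and a feasibility threshold for object-dependent rates, and a minimum-cut formula for graphical models with small tables. These results supply a range of models between independent and arbitrary blocking, and a common way to measure the cost of each.
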